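\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\xs}{\widehat{x}_{shr}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\done}{\hfill$\rule{1.3ex}{1.3ex}$}

\begin{document}

\title{A Short Proof of the Error Bound for a Shrinkage Estimator in Sketched Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sridhar, Pilanci and \"Ozg\"ur bounded the error of a James-Stein estimator for least squares with a Gaussian sketch. We give a short proof of their theorem, with the same constants. It rests on one observation: their estimate of the residual error is a likelihood ratio, and multiplying by it turns the law of the sketched solution with $m$ rows into its law with $m-2$ rows. This replaces the second independent sketch, the inverse Wishart moments and the subspace embedding theorem in the original argument. The proof treats the single-sketch estimator named in the theorem, whereas the original argument treats a two-sketch substitute. It also gives the prediction error bound for $m\ge 4d/\epsilon$, with no failure probability. Brief proofs of the two accompanying lower bounds are included.
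\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times d}$ have rank $d<n$, and let $y\in\R^n$. The least squares solution and its Gaussian sketch are
\[
x_{LS}=\arg\min_x\norm{Ax-y}^2,\qquad \xh=\arg\min_x\norm{SAx-Sy}^2,
\]
where $S\in\R^{m\times n}$ has independent $\N(0,1/m)$ entries. Norms are Euclidean, and only $S$ is random. We write $y^\perp=y-Ax_{LS}$ and assume $y^\perp\ne0$, since otherwise the sketch is exact. The signal-to-noise ratio is $\rho=\norm{Ax_{LS}}^2/\norm{y^\perp}^2$.

Sridhar, Pilanci and \"Ozg\"ur \cite{spo} proposed the estimator
\begin{equation}\label{eq:shr}
\xs=\left(1-\frac{(d-2)(m-d-1)\norm{A\xh-y}^2}{m(m-1)\norm{SA\xh}^2}\right)\xh .
\end{equation}
This is the James-Stein rule \cite{js}, with the unknown $\norm{y^\perp}^2$ estimated by $\frac{m-d-1}{m-1}\norm{A\xh-y}^2$. Their main theorem \cite[Theorem 6]{spo} is an explicit upper bound on its error.

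The difficulty is that the residual estimate depends on the vector $\xh$ that is being shrunk. The argument in \cite{spo} removes this dependence by computing the estimate from a second sketch, which changes the estimator. We make use of the dependence instead. After division by $\norm{y^\perp}^2$, the estimate is the ratio of the densities of $\xh$ at sketch sizes $m-2$ and $m$. Each time it appears inside an expectation, it can therefore be exchanged for two rows of the sketch.

\subsection{Our Contributions}
We prove all three parts of \cite[Theorem 6]{spo}, restated as Theorem \ref{thm:upper}. The tools are the Wishart density, one Gaussian integration by parts and one-variable calculus. The likelihood ratio simplifies each part.
\begin{enumerate}[(a)]
\item The residual estimate is unbiased because a density integrates to one. The mean of an inverse Wishart matrix is not needed.
\item The error in the sketched norm is found exactly by expanding a square and lowering the sketch size. This replaces the second sketch, the Gaussian fourth moments and the summation of inverse Wishart covariances.
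\item The prediction error is bounded by the same expansion. No embedding theorem is needed, and the sufficient sketch size falls from order $(d+\log(1/\delta))/\epsilon^2$ to $4d/\epsilon$.
\end{enumerate}

For the two-sketch estimator analyzed in \cite{spo}, the whole proof is Lemma \ref{lem:shift}, the two expansions and Jensen's inequality (Proposition \ref{prop:two}). For the estimator \eqref{eq:shr} itself we add one elementary estimate, Lemma \ref{lem:h}. The distinction matters: when $m=d+4$ and $d\ge4$, the stated bound is true for \eqref{eq:shr} and false for the substitute.

\subsection{Previous Works}
The closest work is \cite{spo}, to which the estimator and the bounds are due. We know of no other proof of the upper bound. Ahfock, Astle and Richardson \cite{aar} showed that $\xh$ has a multivariate $t$ distribution. Browne and Andrews \cite{ba} gave another derivation and used the independence of the sketched residual. The exact error of $\xh$ appears in Bartan and Pilanci \cite{bp}. Epperly and Webber \cite{ew} extend it to other embeddings and point out the resulting $d/\epsilon$ scaling.

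Shrinkage in regression with a Gaussian random design goes back to Stein \cite{stein60} and Baranchik \cite{baranchik}; see also Dicker \cite{dicker}. In our notation their estimators use only $(SA,Sy)$, while \eqref{eq:shr} also uses the unsketched residual.

Our ingredients are classical. The factorization in Lemma \ref{lem:shift} is normal-Wishart conjugacy, and the integration by parts is Stein's \cite{stein81}. Absorbing a weight into a change of density is a familiar device in Stein estimation for spherical distributions, a subject surveyed in \cite{bs}. What we add is the identification of the weight in \eqref{eq:shr} with a change of sketch size, and the comparison between sketch sizes in Lemma \ref{lem:h}.

We claim no new idea for the lower bounds. One is the Lehmann-Scheff\'e argument \cite{lc}; compare \cite{shaffer} for random regressors. The other is the usual proof of the van Trees inequality \cite{gl}, written out for the optimal prior invoked in \cite{spo}.

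\subsection{Organization}
Section \ref{sec:background} fixes notation and states two lemmas. Section \ref{sec:lower} records the lower bounds, which the main theorem does not use. Section \ref{sec:upper} states the main theorem, and Section \ref{sec:conclusion} concludes. The proofs are collected in Section \ref{sec:proofs}.

\section{Background}\label{sec:background}
\subsection{Gaussian Sketches of Varying Size}
Multiplying $A$ on the right by an invertible matrix does not change $Ax_{LS}$, $A\xh$ or $A\xs$, and scaling $y$ scales all three. In this section and in the proofs of the upper bounds we may therefore assume
\[
A^TA=I,\qquad \norm{y^\perp}=1,\qquad\text{so that}\quad \rho=\norm{x_{LS}}^2 .
\]
Keep the data fixed, and let $\E_k$ denote expectation for a Gaussian sketch with $k\ge d$ rows. Put
\[
z=\xh-x_{LS},\qquad W=k(SA)^TSA,\qquad Q=\xh^TW\xh,\qquad h_k=\E_k[1/Q].
\]
We also use
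\[
R=\norm{A\xh-y}^2=1+\norm z^2,\qquad M=(I+zz^T)^{-1},\qquad q=\xh^TM\xh,\qquad r=\frac{z^TM\xh}{q}.
\]
These last four quantities are functions of $z$ alone, and the functions do not depend on $k$.

\begin{lemma}\label{lem:shift}
Let $p_k$ be the density of $z$ at sketch size $k$. Then
\begin{equation}\label{eq:shift}
\frac{k-d-1}{k-1}\,R\,p_k=p_{k-2}\qquad(k\ge d+2).
\end{equation}
Moreover, for $k\ge d\ge3$,
\begin{gather}
Q\mid z\ \sim\ q\,\chi^2_{k+1},\qquad \E_k\big[z^TW\xh/Q\mid z\big]=r,\label{eq:cond}\\
\E_k[1/q]=(k-1)h_k,\qquad \E_k[r]=(d-2)h_k.\label{eq:moments}
\end{gather}
\end{lemma}
Integrating \eqref{eq:shift} recovers the known error of the classical sketch:
\begin{equation}\label{eq:classical}
\E_k\norm z^2=\frac{d}{k-d-1}.
\end{equation}

\subsection{The James-Stein Inverse Moment}
The number $h_k$ measures the gain from shrinkage. The next lemma bounds it from below, and limits how much it can drop when two rows are added.

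\begin{lemma}\label{lem:h}
For $k\ge d\ge3$,
\[
h_k\ge\frac1{d-2+(k-2)\rho}\qquad\text{and}\qquad (k-1)h_k\le(k+3)h_{k+2}.
\]
The first inequality is an equality when $k=d$.
\end{lemma}

\section{Error Lower Bounds}\label{sec:lower}
The following are Theorems 4 and 5 of \cite{spo}, with the quantifiers written out. Here $\xt$ is a measurable function of $(SA,Sy)$, and the data are not normalized.

\subsection{Unbiased Estimators}
\begin{theorem}\label{thm:unbiased}
Let $m\ge d+2$. If $\E\xt=x_{LS}$ for all data $(A,y)$, then for all data
\[
\E\norm{A(\xt-x_{LS})}^2\ge\frac{d}{m-d-1}\norm{y^\perp}^2 .
\]
\end{theorem}

\subsection{General Estimators}
\begin{theorem}\label{thm:lower}
Fix $A$, a nonzero $y^\perp$ with $A^Ty^\perp=0$, and $B>0$. Consider the data $y=A\theta+y^\perp$ with $\theta\in[-B,B]^d$, for which $\theta$ is the least squares solution over any constraint set containing this cube. Every $\xt$ satisfies
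\[
\sup_{\theta\in[-B,B]^d}\E\norm{A(\xt-\theta)}^2\ge\frac dm\norm{y^\perp}^2\left(1-\frac{\pi^2\norm{y^\perp}^2}{mB^2\lambda_{\min}(A^TA)}\right).
\]
In particular, the supremum over $\theta\in\R^d$ is at least $\frac dm\norm{y^\perp}^2$.
\end{theorem}

\section{The James-Stein Estimator}\label{sec:upper}
\subsection{Upper Bound on Error}
For $m>d+3$, the bound of \cite{spo} is
\[
U=\frac dm\norm{y^\perp}^2\left(1-\frac{1-\epsilon'(d,m)}{1+(m/d)\rho}\right),\qquad
\epsilon'(d,m)=\frac{4(d-1)}{d^2}+\frac{2(d-2)^2}{d(m-1)(m-d-3)}.
\]
Equivalently,
\begin{equation}\label{eq:U}
U=\frac{\norm{y^\perp}^2}{m}\left(d-\frac{(d-2)^2(1-v)}{d+m\rho}\right),\qquad v=\frac{2d}{(m-1)(m-d-3)}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $d\ge2$, and let $\xs$ be computed from one Gaussian sketch as in \eqref{eq:shr}.
\begin{enumerate}[(a)]
\item For $m>d+1$, \ $\E\big[\frac{m-d-1}{m-1}\norm{A\xh-y}^2\big]=\norm{y^\perp}^2$.
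\item For $m>d+3$, \ $\E\norm{SA(\xs-x_{LS})}^2\le U$.
\item For $0<\epsilon\le1$ and $m\ge4d/\epsilon$,
\[
\E\norm{A(\xs-x_{LS})}^2\le\frac{m}{m-d-1}\,U\le(1+\epsilon)U .
\]
\end{enumerate}
\end{theorem}

Part (a) and its proof also hold for $d=1$. The other parts cannot, since then $\E[1/Q]=\infty$ and both errors are infinite. The James-Stein lemma used in \cite{spo} assumes $d>2$.

In \cite{spo}, part (c) is asserted with probability greater than $1-\delta$, referring to the event that $S$ is a subspace embedding. We bound the full expectation, and hence also its restriction to that event.

\subsection{The Two-Sketch Variant}
Let $\xs'$ be given by \eqref{eq:shr}, except that $\norm{A\xh-y}^2$ is computed from a second, independent sketch of size $m$. This is the estimator treated in the proof in \cite{spo}.

\begin{prop}\label{prop:two}
For $d\ge3$, parts (b) and (c) of Theorem \ref{thm:upper} hold for $\xs'$, with one exception: part (b) fails when $m=d+4$ and $d\ge4$.
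\end{prop}

\section{Conclusion and Further Directions}\label{sec:conclusion}
Reading the residual estimate as a likelihood ratio reduces the analysis of \eqref{eq:shr} to the ordinary James-Stein computation at nearby sketch sizes. As a by-product, inequality \eqref{eq:pred} below shows that $\xs$ has strictly smaller expected prediction error than $\xh$ whenever $d\ge3$ and $m\ge d+9$, at every signal-to-noise ratio. Our derivation of \eqref{eq:shift} is specific to Gaussian sketches. It would be useful to have a counterpart for the random orthonormal sketches studied in \cite{ew}.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:shift}}
The Wishart law $\W(k,\Sigma)$ is the law of $\sum_{i=1}^k\xi_i\xi_i^T$ for independent $\xi_i\sim\N(0,\Sigma)$ in $\R^d$. For $k\ge d$, its density on positive definite matrices is \cite{gn}
\[
\frac{(\det W)^{(k-d-1)/2}\,e^{-\tr(\Sigma^{-1}W)/2}}{2^{kd/2}\,\pi^{d(d-1)/4}\,(\det\Sigma)^{k/2}\prod_{j=0}^{d-1}\Gamma\big(\frac{k-j}2\big)} .
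\]
The columns of $[A\ \ y^\perp]$ are orthonormal, so $G=\sqrt k\,SA$ and $g=\sqrt k\,Sy^\perp$ have jointly independent standard normal entries. Thus $W=G^TG\sim\W(k,I)$, and $z=W^{-1}G^Tg$ is $\N(0,W^{-1})$ given $W$. The joint density of $(W,z)$ is therefore proportional to
\[
(\det W)^{(k-d)/2}\,e^{-\tr((I+zz^T)W)/2}.
\]
Reading this as a function of $W$, and comparing constants using $\det M=1/R$, we get
\[
W\mid z\ \sim\ \W(k+1,M),\qquad
p_k(z)=\frac{\Gamma\big(\frac{k+1}2\big)}{\pi^{d/2}\,\Gamma\big(\frac{k-d+1}2\big)}\,R^{-(k+1)/2}.
\]
The second formula gives \eqref{eq:shift}.

Now let $d\ge3$. Given $W$, the variable $Q$ is a noncentral $\chi^2_d$, so $h_k\le1/(d-2)$. Since $z^TWz\sim\chi^2_d$, Cauchy-Schwarz shows that $z^TW\xh/Q$ is integrable.

Given $z$, represent $W$ as $\sum_{i=1}^{k+1}\xi_i\xi_i^T$ with independent $\xi_i\sim\N(0,M)$. Then $\xi_i^T\xh\sim\N(0,q)$, and Gaussian regression gives $\E[\xi_i^Tz\mid\xi_i^T\xh]=r\,\xi_i^T\xh$. As $Q=\sum_i(\xi_i^T\xh)^2$ and $z^TW\xh=\sum_i(\xi_i^Tz)(\xi_i^T\xh)$, this proves \eqref{eq:cond}.

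The first identity in \eqref{eq:moments} follows from $\E[1/\chi^2_{k+1}]=1/(k-1)$. For the second, condition on $W$. The density of $\xh$ has logarithmic gradient $-Wz$, and the vector field $x/(x^TWx)$ has divergence $(d-2)/(x^TWx)$. Integration by parts gives
\[
\E_k[r]=\E_k[z^TW\xh/Q]=(d-2)h_k .
\]
The singularity at the origin contributes nothing, since the boundary term on a sphere of radius $\eta$ is $O(\eta^{d-2})$. \done

\subsection{Proof of Lemma \ref{lem:h}}
Let $P$ be the orthogonal projection onto the range of $G$. Then $Q=\norm{Gx_{LS}+Pg}^2$, and
\[
Q+\norm{(I-P)g}^2=k\norm{Sy}^2\sim(1+\rho)\chi^2_k .
\]
Given $G$ and $Pg$, the second summand is $\chi^2_{k-d}$, so it is independent of $Q$. Dividing Laplace transforms gives $\E_ke^{-sQ/2}=(1+s)^{(k-d)/2}(1+(1+\rho)s)^{-k/2}$. Integrate over $s>0$ and substitute $1+(1+\rho)s=t^{-2}$. With $a=\rho/(1+\rho)$, the result is
\[
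(1+\rho)h_k=\int_0^1f_k(t)\,dt,\qquad f_k=t^{d-3}\,b^{(k-d)/2},\qquad b=1-a+at^2 .
\]
The weighted AM-GM inequality gives $b\ge t^{2a}$. Hence the integral is at least $1/(d-2+a(k-d))$, with equality if $k=d$. This is the first claim.

For the second, $b\ge at^2$ gives
\[
f_{k+2}'=\big((d-3)b/t+(k-d+2)at\big)f_k\ge(k-1)at\,f_k .
\]
The polynomial $4t(1-t)-(1-t^2)=(1-t)(3t-1)$ has integral zero on $[0,1]$ and changes sign once, from negative to positive. Its integral against the nondecreasing function $f_k$ is therefore nonnegative. Since $f_k-f_{k+2}=a(1-t^2)f_k$, we obtain
\[
(k-1)\int_0^1(f_k-f_{k+2})\le4(k-1)a\int_0^1t(1-t)f_k\le4\int_0^1(1-t)f_{k+2}'\le4\int_0^1f_{k+2},
\]
where the last step is integration by parts. This rearranges to the second claim. \done

\subsection{Proof of Theorem \ref{thm:unbiased}}
The rows of $[SA\ \ Sy]$ are independent centered Gaussians whose common covariance ranges over all positive definite matrices as the data vary. They form an exponential family whose natural statistic is the Gram matrix $T$ of $[SA\ \ Sy]$. When the natural parameter ranges over an open set, the natural statistic is complete and sufficient \cite{lc}. As $\xh$ is an unbiased function of $T$, it follows that $\E[\xt\mid T]=\xh$. Jensen's inequality and \eqref{eq:classical} finish the proof. \done

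\subsection{Proof of Theorem \ref{thm:lower}}
Put $H=A^TA$ and $\tau=\norm{y^\perp}^2/m$. Draw $\theta$, independently of $S$, from the density $\varphi(\theta)=\prod_iB^{-1}\cos^2(\pi\theta_i/2B)$ on the cube. It suffices to bound the average error, which we may assume finite. The gradient in $\theta$ of the log density of $(\theta,SA,Sy)$ is
\[
\psi=\tau^{-1}(SA)^TSy^\perp+\nabla\log\varphi(\theta).
\]
Its two terms are independent and centered, with covariances $H/\tau$ and $(\pi/B)^2I$. Since $\varphi$ vanishes on the boundary, integration by parts in $\theta$ gives $\E[(\xt-\theta)^T\psi]=d$. Therefore
\[
0\le\E\norm{A(\xt-\theta-\tau H^{-1}\psi)}^2=\E\norm{A(\xt-\theta)}^2-\tau d+\frac{\pi^2\tau^2}{B^2}\tr H^{-1}.
\]
Now use $\tr H^{-1}\le d/\lambda_{\min}(H)$. Letting $B\to\infty$ gives the last assertion. \done

\subsection{Proof of Theorem \ref{thm:upper}}
Write $\E=\E_m$ and $V=\frac{m-d-1}{m-1}R$, so that
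\begin{equation}\label{eq:error}
\xs-x_{LS}=z-(d-2)\,V\xh/Q .
\end{equation}
Applying \eqref{eq:shift} once, twice and three times gives
\begin{equation}\label{eq:powers}
Vp_m=p_{m-2},\qquad V^2p_m=(1+v)\,p_{m-4},\qquad V^3p_m=(1+v)(1+w)\,p_{m-6},
\end{equation}
where $v$ is as in \eqref{eq:U} and $w=\frac{4d}{(m-1)(m-d-5)}$. Each identity holds when the index on its right is at least $d$.

\paragraph{Part (a).} Integrating the first identity gives $\E V=1$.

\medskip
If $d=2$, then $\xs=\xh$, and parts (b) and (c) follow from $\E[z^TWz]=d$ and \eqref{eq:classical}. Assume from now on that $d\ge3$.

\paragraph{Part (b).} Expand the square of \eqref{eq:error} in the inner product defined by $W$. Condition on $z$ using \eqref{eq:cond}, and then apply \eqref{eq:powers} and \eqref{eq:moments}:
\begin{align}
m\,\E\norm{SA(\xs-x_{LS})}^2&=d-2(d-2)\,\E[Vr]+\frac{(d-2)^2}{m-1}\,\E[V^2/q]\label{eq:expand1}\\
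&=d-(d-2)^2\Delta,\qquad \Delta=2h_{m-2}-(1+v)\frac{m-5}{m-1}\,h_{m-4}.\notag
\end{align}
By \eqref{eq:U}, we need $\Delta\ge(1-v)/(d+m\rho)$. If $m\ge d+5$, then $v<1$, and Lemma \ref{lem:h} gives
\[
\Delta\ge(1-v)h_{m-2}\ge\frac{1-v}{d+m\rho}.
\]
At the endpoint $m=d+4$ we have $v=2d/(d+3)\ge1$. Here Lemma \ref{lem:h} gives $(1+\rho)h_{m-4}=1/(d-2)$ and $(1+\rho)h_{m-2}\ge1/d$, so
\begin{align*}
(1+\rho)\Delta-\frac{1-v}{m}&\ge\frac2d-\frac{3(d^2-1)}{(d-2)(d+3)^2}+\frac{d-3}{(d+3)(d+4)}\\
&=\frac{2(d-3)(d^2+13d+24)}{d(d-2)(d+3)^2(d+4)}\ge0 .
\end{align*}
As $1-v\le0$, this yields $\Delta\ge(1-v)/(m+m\rho)\ge(1-v)/(d+m\rho)$.

\paragraph{Part (c).} First let $m\ge d+6$. Since $Mz=z/R$ and $M\succeq I/R$, we have $z^T\xh=Rqr$ and $\norm{\xh}^2\le Rq$. Expand the Euclidean square of \eqref{eq:error} and condition on $z$ as before. Using \eqref{eq:classical}, $R=\frac{m-1}{m-d-1}V$ and $\E[(\chi^2_{m+1})^{-2}]=\frac1{(m-1)(m-3)}$, we get
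\begin{align}
(m-d-1)\,\E\norm{A(\xs-x_{LS})}^2&\le d-2(d-2)\,\E[V^2r]+\frac{(d-2)^2}{m-3}\,\E[V^3/q]\label{eq:expand2}\\
&=d-(d-2)^2(1+v)\Big(2h_{m-4}-(1+w)\frac{m-7}{m-3}\,h_{m-6}\Big)\notag\\
&\le d-(d-2)^2(1+v)(1-w)\,h_{m-4}.\label{eq:pred}
\end{align}
The equality is \eqref{eq:powers} with \eqref{eq:moments}, and the last step is Lemma \ref{lem:h}. For $m\ge d+9$ we have $w<1$, which gives the strict improvement on \eqref{eq:classical} mentioned in Section \ref{sec:conclusion}.

If $m\ge4d$, then $w\le4/(m-1)\le6/m$ and $6d/m\le2$. Hence, by Lemma \ref{lem:h},
\[
(1-w)h_{m-4}\ge\frac{1-6/m}{d-2+(m-6)\rho}\ge\frac1{d+m\rho}.
\]
Since $1+v\ge1-v$, the right side of \eqref{eq:pred} is at most $mU$. Finally, $m\ge4d/\epsilon\ge(d+1)(1+1/\epsilon)$ gives $m/(m-d-1)\le1+\epsilon$. \done

\subsection{Proof of Proposition \ref{prop:two}}
In \eqref{eq:error}, $V$ is now replaced by an independent copy, which has mean $1$ and second moment $1+v$ by \eqref{eq:powers}. The two expectations in \eqref{eq:expand1} become $\E[r]$ and $(1+v)\E[1/q]$. Those in \eqref{eq:expand2} become $\E[Vr]$ and $(1+v)\E[V/q]$. By \eqref{eq:moments} and $Vp_m=p_{m-2}$,
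\begin{align*}
m\,\E\norm{SA(\xs'-x_{LS})}^2&=d-(d-2)^2(1-v)\,h_m,\\
(m-d-1)\,\E\norm{A(\xs'-x_{LS})}^2&\le d-(d-2)^2(1-v)\,h_{m-2}.
\end{align*}
Jensen's inequality gives $h_k>1/\E_kQ=1/(d+k\rho)$. So both right sides are at most $mU$ when $v\le1$, and the first exceeds $mU$ when $v>1$. The latter happens exactly when $m=d+4$ and $d\ge4$. \done

\end{document}
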